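# Variance Reduction with Memory: Hard from Independent Episodes, Polynomial Time from Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much of the variance of a policy gradient estimate can be removed in polynomial time when the state is hidden, so that a good control variate must remember the past. Our first result is that such a memory can be learned if a vanishing fraction of the episodes are run in pairs that reuse the controller's random numbers. We give an unbiased, polynomial time estimator whose variance comes within any prescribed additive error of that of the best control variate with an $n$-state memory of these numbers. This holds in every POMDP, however large. With a sample size polynomial in the number of states, the same estimator competes with unlimited memory. No observability or conditioning assumption is needed. Our second result gives the limits of this approach, assuming that learning parity with noise is hard. From independent episodes, no polynomial time estimator, biased or not, improves asymptotically on plain GPOMDP in the worst case, even when two states of memory would remove almost all of the variance. A memory of past observations is out of reach however the controls are chosen. Both obstacles are computational: they disappear if running time is unrestricted.

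## 1 Introduction, Background, and Preliminary Results

Likelihood ratio methods such as GPOMDP [4] estimate the performance gradient of a controller in a partially observable Markov decision process (POMDP) without seeing the state. Their weakness is variance. Greensmith, Bartlett and Baxter [10] treated baselines and critics as additive control variates. They found the best baseline among functions of the current observation, gave an example of a critic with zero variance, and proposed gradient methods for learning both. Their critic is a function of the state, however, and in a POMDP the state is not available.

Later work identified richer control variates [6], showed that they can give zero variance in deterministic environments [11, 21], and derived efficiency bounds for Markov and non-Markov processes [12]. These results assume that certain value functions are supplied, or can be estimated accurately. The measured gains from learned control variates can be small [23]. When the state is hidden, the required functions depend on the whole history, and a critic must discover what to remember. We know of no polynomial time guarantee for doing so in general POMDPs. This paper gives one, and shows which restrictions it needs.

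The first result (Section 2, proved in Section 4) concerns control variates that see the current observation and remember the random numbers that the controller has used. The best one with $n$ states of memory can be matched in polynomial time, with leading constant one, although the class is not convex. The only change to the sampling is that some episodes are run twice with the same initial random numbers. Every episode still has the usual on-policy distribution. In contrast with PEGASUS [18] and vine sampling [22], the environment is never rewound and its own randomness is never controlled.

The second result (Section 3) shows that the pairing cannot be dropped, and that the guarantee cannot be extended to memories of observations. We use the encoding of noisy parity in a probabilistic automaton from [14, 17]. Those papers show that a model is hard to learn, but a gradient estimator need not learn a model. We bound the mean squared error of every efficient estimator, with the sharp constant. Computational gaps for the different problem of finding a good policy appear in [13].

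The main subroutine combines known ideas. It follows the tensor-train singular value decomposition [20], of which Nouy [19] gave a sampled version. It estimates Gram matrices from pairs, as the Goldreich–Levin and Kushilevitz–Mansour algorithms [9, 15] estimate Fourier weights. Its guarantee is a classical counterpart of the improper learner for matrix product states in [3]. The outer loop is a form of boosting [7]. Queries are known to help in learning deterministic automata [2] and low-rank sequence distributions [16], and the latter result suggests another route to a bound like (4) below. Those algorithms require the process itself to have low complexity. Our bound (3) does not.

### Controlled POMDP and the GPOMDP Estimate

We use the model of [10], with states $\mathcal S$, controls $\mathcal U$, observations $\mathcal Y$, and a reactive policy $\mu$ with parameter $\theta\in\mathbb R^K$. An *episode* starts with $X_1$ drawn from a fixed distribution. For $t=1,\dots,H$ it generates
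$$Y_t\sim\nu(X_t),\qquad U_t\sim\mu(Y_t),\qquad X_{t+1}\sim P_{X_t}(U_t),\qquad R_t=\mathrm r(X_{t+1}).$$
An estimator knows $\mu$ and sees the observations, controls and rewards. It does not see the states or know $P,\nu,\mathrm r$. With $\psi_t=\nabla\mu_{U_t}(Y_t)/\mu_{U_t}(Y_t)$, define
$$\Delta=\sum_{t=1}^H w_t\psi_t\sum_{s=t}^H\beta^{s-t}R_s,\qquad g=\mathbb E\Delta, \tag{1}$$
where the weights $w_t$ and the discount $\beta\in[0,1]$ are fixed. The aim is to estimate $g$.

If $w_t=\beta=1$, then $g$ is the gradient of the expected total reward. If $X_1$ is stationary, $H=2T$ and $w_t=\mathbf 1\{t\le T\}/T$, then $\Delta$ is the average reward estimate studied in [10]. We write $a'$ for the transpose of $a$, and $\mathrm{Var}(A)=\mathbb E\|A-\mathbb EA\|^2$.

**Assumption 1** *The sets $\mathcal S,\mathcal U,\mathcal Y$ are finite. The probabilities $\mu_u(y)$ are positive and differentiable in $\theta$. Each component of $\Delta$ is at most a known $\mathbf M$ in absolute value.*

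### Seeds and Paired Episodes

The controller draws $U_t$ by comparing a uniform random number with the cumulative probabilities of $\mu(Y_t)$. Taken over all observations, these probabilities cut $[0,1)$ into a set $\Omega$ of $q\le|\mathcal Y||\mathcal U|$ intervals. The interval $\omega_t\in\Omega$ containing the random number is the *seed* at time $t$. Thus $U_t$ is a known function of $(Y_t,\omega_t)$. The seeds are iid with a known distribution $p$, and $\omega_t$ is independent of $Y_t$ and of everything earlier. Fix an orthonormal basis $e_0=1,e_1,\dots,e_{q-1}$ of $L^2(p)$.

An *$i$-pair* consists of two episodes that share the seeds $\omega_1,\dots,\omega_i$. All their other randomness is independent, including that of the initial states, transitions and observations. Given the shared seeds, the two episodes are iid.

## 2 Control Variates with Memory

We replace $\Delta$ by $\Delta-c$, where
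$$c=\sum_{t=1}^H\sum_{j=1}^{q-1}b_{tj}(\omega_{<t},Y_t)\,e_j(\omega_t) \tag{2}$$
and the $b_{tj}$ take values in $\mathbb R^K$. The term at time $t$ is an arbitrary function of $(\omega_{\le t},Y_t)$ whose average over $\omega_t$ is zero. Let $\mathcal C_\infty$ be the class of all such $c$.

We say that $c$ has *memory $n$* if each component of the $b_{tj}$ depends on $\omega_{<t}$ only through the state $Z_t\in\{1,\dots,n\}$ of an automaton,
$$Z_1=1,\qquad Z_{t+1}=\zeta_t(Z_t,\omega_t).$$
The maps $\zeta_t$ are arbitrary, and each component may have its own automaton. Call this class $\mathcal C_n$, and put
$$\sigma_n^2=\inf_{c\in\mathcal C_n}\mathrm{Var}(\Delta-c),\qquad 1\le n\le\infty .$$
The smallest class $\mathcal C_1$ already contains $\sum_tw_t\psi_tA(Y_t)$ for every baseline $A:\mathcal Y\to\mathbb R$, including the optimal baseline of [10].

The following lemma is a standard projection argument (compare [10, Theorem 5] and [6]).

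**Lemma 1** *Let $b^*_{tj}=\mathbb E[\Delta e_j(\omega_t)\mid\omega_{<t},Y_t]$. Its components are bounded by $\mathbf M$. Every $c\in\mathcal C_\infty$ has mean zero, and*
$$\mathrm{Var}(\Delta-c)=\sigma_\infty^2+\sum_{t,j}\mathbb E\|b_{tj}-b_{tj}^*\|^2 .$$
*Furthermore, $\sigma_\infty^2\le\mathbb E\|\Delta-\mathbb E[\Delta\mid\omega]\|^2$, where $\omega=(\omega_1,\dots,\omega_H)$.*

*Proof.* The bound on $b^*_{tj}$ follows from $\mathbb E|e_j(\omega_t)|\le1$. Since $\omega_t$ is independent of the past, the terms of (2) have mean zero and are orthogonal. Hence
$$\mathrm{Var}(\Delta-c)=\mathrm{Var}(\Delta)+\sum_{t,j}\mathbb E\big[\|b_{tj}\|^2-2b_{tj}'b_{tj}^*\big],$$
and completing the square gives the identity. For the last claim, note that
$$\mathbb E[\Delta\mid\omega]-g=\sum_t\big(\mathbb E[\Delta\mid\omega_{\le t}]-\mathbb E[\Delta\mid\omega_{<t}]\big)\in\mathcal C_\infty.\qquad\square$$

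So unlimited memory removes all the variance that the controller's seeds explain. If the initial state, transitions and observations are deterministic, then $\sigma_\infty^2=0$. The difficulty is that $b^*$ is a table of size exponential in $H$, while optimizing over $\mathcal C_n$ involves a search over automata. Our main theorem avoids both costs.

**Theorem 2** *Suppose Assumption 1 holds and $N\ge4Hq^2$. Let $k$ be the largest integer with $4Hq^2k^6\le N$, and let $\Lambda=K\mathbf M^2H|\mathcal Y|q$. The PAIRS algorithm of Section 4 uses $N$ episodes, each with the on-policy distribution. At most $N/(2k)$ of them belong to pairs, according to a schedule fixed in advance. It runs in time polynomial in $N,H,K,|\mathcal Y|,|\mathcal U|$, and its output satisfies $\mathbb E\hat g=g$,*
$$N\,\mathrm{Var}(\hat g)\le\sigma_n^2+33\Lambda\,(nH/k)^{1/2}\qquad\text{for every finite }n\ge1, \tag{3}$$
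*and*
$$N\,\mathrm{Var}(\hat g)\le\sigma_\infty^2+17\Lambda\,(|\mathcal S|H/k)^{1/4}. \tag{4}$$

The algorithm is told neither $n$ nor $|\mathcal S|$. By (3), it reaches $\sigma_n^2+\epsilon K\mathbf M^2$ with $N$ polynomial in $n,H,|\mathcal Y|,|\mathcal U|,1/\epsilon$, whatever the number of states. By (4), the same holds for $\sigma^2_\infty$ with $|\mathcal S|$ in place of $n$.

The proof uses one property that automata and POMDPs share. Say that $\varphi:\Omega^\ell\to\mathbb R$ has *width* at most $n$ if, for each $0\le i\le\ell$, the matrix with entries $\varphi(x_{\le i},x_{>i})$, rows indexed by $x_{\le i}$ and columns by $x_{>i}$, has rank at most $n$. A function of the final state of an $n$-state automaton has width at most $n$, because each of these matrices has at most $n$ distinct rows.

**Lemma 3** *Fix $t,j,y$ and a component of $\Delta$. The functions*
$$h(x)=\Pr(Y_t=y\mid\omega_{<t}=x),\qquad F(x)=\mathbb E[\mathbf 1\{Y_t=y\}\Delta e_j(\omega_t)\mid\omega_{<t}=x],$$
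*and the function $\mathbb E[\Delta\mid\omega]$, have width at most $3|\mathcal S|$.*

*Proof.* Cut the episode after step $i\le t-1$. Split the double sum (1) according to whether both indices are at most $i$, only the first is, or neither is. The middle part factors as
$$\Big(\sum_{s\le i}w_s\psi_s\beta^{i-s}\Big)\Big(\sum_{s>i}\beta^{s-i}R_s\Big).$$
Thus $\Delta=\sum_{a=1}^3A_aB_a$, where $A_a$ depends on the steps up to $i$ and $B_a$ on the later steps. By the Markov property,
$$F(x)=\sum_{a=1}^3\sum_{z\in\mathcal S}\mathbb E\big[A_a\mathbf 1\{X_{i+1}=z\}\mid x_{\le i}\big]\;\mathbb E\big[B_a\mathbf 1\{Y_t=y\}e_j(\omega_t)\mid X_{i+1}=z,\,x_{>i}\big].$$
This is a sum of $3|\mathcal S|$ matrices of rank at most one. The same factorization applies to $h$, with $\Delta e_j$ replaced by $1$. It also applies to $\mathbb E[\Delta\mid\omega]$ at any cut, with the indicator and $e_j$ omitted. $\square$

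## 3 Lower Bounds: Independent Episodes and Remembered Observations

For $s\subseteq\{1,\dots,d\}$ and $z\in\{\pm1\}^d$, let $\chi_s(z)=\prod_{i\in s}z_i$. Fix a noise rate $\rho=\rho(d)\in(0,1/4]$. A *noisy parity sample* is a pair $(z,z_0)$ in which $z$ is uniform and $z_0$ is $\chi_s(z)$ with its sign flipped independently with probability $\rho$.

**Assumption 2** *For uniformly random $s$, no randomized polynomial time algorithm distinguishes polynomially many independent noisy parity samples from uniform samples, except with advantage $d^{-\omega(1)}$.*

This is the standard assumption that learning parity with noise is hard. It is commonly made for every constant $\rho$ [5], and for $\rho$ of order $d^{-1/2}$ [1].

**Theorem 4** *There are families $\mathcal D_d$ and $\mathcal D'_d$ of controlled POMDPs with $O(d)$ states, two controls, $H\le2d$, $K=d$, $\mathbf M=1$ and $w_t=\beta=1$, and hence with $\mathrm{Var}(\Delta)\le d$, that have the following properties. Let $N=N(d)\ge d^5$ be any polynomial, and suppose Assumption 2 holds.*

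*(a) Every member of $\mathcal D_d$ has $\sigma_2^2\le4(\rho d+1)$. However, every polynomial time estimator based on $N$ independent on-policy episodes satisfies*
$$\sup N\,\mathbb E\|\hat g-g\|^2\ge(1-o(1))\,d\qquad(d\to\infty), \tag{5}$$
*where the supremum is over the family.*

*(b) Every member of $\mathcal D'_d$ has a baseline, computed from the past observations by a two-state automaton, that gives variance at most $4(\rho d+1)$. However, (5) holds on $\mathcal D'_d$ for every polynomial time estimator using $N$ episodes, even if it chooses all controls adaptively.*

*(c) On both families, some unbiased estimator based on $N$ independent on-policy episodes runs in time $2^{O(d)}$ and has $N\,\mathrm{Var}(\hat g)\le4\rho d+O(1)$.*

*Proof.* **The families.** Members are indexed by $s\subseteq\{1,\dots,d\}$ and $\lambda\in[-d^{-2},d^{-2}]^d$, so $\|\lambda\|_1\le1/d$. An episode has $d$ decision steps, at which only the time is observed. At the $i$th of these the control is $u\in\{\pm1\}$ with probability $e^{\theta_iu}/(2\cosh\theta_i)$. We work at $\theta=0$. The vector $U$ of these controls is then uniform on $\{\pm1\}^d$, the seeds can be identified with the controls, and $\sum_t\psi_t=U$.

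In $\mathcal D_d$, put $z=U$. In $\mathcal D'_d$, the decision steps are preceded by $d$ steps at which the time and the entries of a uniform $z\in\{\pm1\}^d$ are observed, one entry per step. At these steps the controls have no effect and do not depend on $\theta$.

Only the last reward, $R$, is nonzero. With $z_0$ a noisy version of $\chi_s(z)$, it is
$$R=\begin{cases}z_0&\text{with probability }1-\|\lambda\|_1,\\ \mathrm{sign}(\lambda_i)\,U_i&\text{with probability }|\lambda_i|,\quad i=1,\dots,d.\end{cases} \tag{6}$$

This needs only a constant number of states per time step. With probability $1-\|\lambda\|_1$ the system starts in a mode that tracks the running parity. Otherwise it starts in a waiting mode, which it leaves at decision step $i$ with probability $|\lambda_i|/\sum_{j\ge i}|\lambda_j|$, storing the sign in (6).

We have $\Delta=UR$, and $g=\lambda$ unless $|s|=1$.

**Good control variates.** Since $\Pr(R\ne\chi_s(z))\le\rho+1/d$,
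$$\mathrm{Var}\big(\Delta-U\chi_s(z)\big)\le d\,\mathbb E(R-\chi_s(z))^2\le4(\rho d+1).$$
In $\mathcal D_d$, each component of $U\chi_s(z)$ is either a constant or a nonempty parity of the seeds, so its centred version has memory two. In $\mathcal D'_d$, subtracting $U\chi_s(z)$ amounts to using the baseline $\chi_s(z)$. This proves the first claims of (a) and (b).

For (c), note that $\mathbb E[R\chi_{\tilde s}(z)]$ is at least $1/2-2/d$ for $\tilde s=s$, and at most $1/d$ for all other $\tilde s$. Choose $\hat s$ to maximize the empirical correlation on $d^2$ episodes. By Hoeffding's inequality and a union bound, $\Pr(\hat s\ne s)\le 2^{-d}$ for large $d$. On the remaining episodes, use the control variate $U\chi_{\hat s}(z)$ minus its known mean. The estimate is unbiased, and
$$N\,\mathrm{Var}(\hat g)\le\frac N{N-d^2}\big(4(\rho d+1)+4d\,2^{-d}\big)=4\rho d+O(1).$$

**An ideal experiment.** Replace $z_0$ in (6) by an independent fair sign. Given everything that precedes it, $R$ now equals $1$ with probability $(1+\lambda'U)/2$.

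Fix the estimator's internal randomness. The likelihood of $N$ episodes is $\prod_{a=1}^N(1+R^a\lambda'U^a)$, times a factor that does not depend on $\lambda$. This remains true when the controls are chosen adaptively. The score for $\lambda_i$ is
$$\sum_{a=1}^N\frac{R^aU_i^a}{1+R^a\lambda'U^a}.$$
Its terms are martingale differences, with conditional variances $1/(1-(\lambda'U^a)^2)$. The Fisher information is therefore at most $I=N/(1-d^{-2})$.

Draw the $\lambda_i$ independently, with $d^2\lambda_i$ having density $\frac{15}{16}(1-x^2)^2$ on $[-1,1]$. This is the law of the median of five uniform variables. The prior for $\lambda_i$ has Fisher information $I_0=10d^4$.

The van Trees inequality [8] states that, for a smooth prior density that vanishes at the ends of its interval and has information $I_0$, and a regular model with information at most $I$, every estimator has Bayes squared error at least $1/(I+I_0)$. Our model is regular, since the data take finitely many values and the likelihood is a positive polynomial. Applying the inequality to each $\lambda_i$, conditionally on the others, gives
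$$\mathbb E_{\rm ideal}\|\hat g-\lambda\|^2\ge\frac d{N/(1-d^{-2})+10d^4}=(1-O(1/d))\frac dN. \tag{7}$$

**The reduction.** We may clip $\hat g$ to $[-1,1]^d$, which does not increase its error. Given $N$ samples $(z,z_0)$, a distinguisher draws $\lambda$ from the prior and simulates one episode per sample, using (6). For (a), it presents $z$ as the controls. For (b), it presents $z$ as the observations and lets the estimator choose the controls. It then accepts with probability $\|\hat g-\lambda\|^2/(4d)$. Carrying out these draws with polynomially many bits changes the acceptance probability by an exponentially small amount.

Uniform samples produce the ideal experiment. Noisy parity samples produce the POMDP indexed by $(s,\lambda)$. By Assumption 2, the two values of $\mathbb E\|\hat g-\lambda\|^2$ differ by $d^{-\omega(1)}$, which is $o(1/N)$. The event $|s|=1$ contributes at most $4d^22^{-d}$, and outside it $g=\lambda$. So (7) gives (5) on average over $(s,\lambda)$, and hence for the supremum. $\square$

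## 4 Algorithms

Fix $0\le\ell\le H$, and write $x=\omega_{\le\ell}$. Norms and inner products of functions of $x$ are those of $L^2(p^{\otimes\ell})$, and $\mathbb E_x$ denotes an average over $x$ alone. Let $W$ be a real statistic of an episode. The SWEEP algorithm approximates $f(x)=\mathbb E[W\mid x]$. It moves backwards in time, keeping at most $k$ features of the later seeds. Pairs reveal which features to keep. Write $e=(e_0,\dots,e_{q-1})'$.

**SWEEP Algorithm:**

> **Given:** a statistic $W$, a length $\ell$, an integer $k$.
>
> set $m=k^4q^2$ and $\Phi_\ell=1$
>
> **for** $i=\ell-1,\dots,0$ **do**
>
> - $\Psi_i(x_{>i})=e(x_{i+1})\otimes\Phi_{i+1}(x_{>i+1})$
> - take $m$ new $i$-pairs, with the two members of a pair written $(W,x)$ and $(\tilde W,\tilde x)$
> - let $\hat G_i$ be the symmetric part of the average of $W\tilde W\,\Psi_i(x_{>i})\Psi_i(\tilde x_{>i})'$
> - let the columns of $V_i$ be orthonormal eigenvectors for the $k$ largest eigenvalues of $\hat G_i$ (all eigenvectors, if there are at most $k$)
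> - $\Phi_i=V_i'\Psi_i$
>
> **end for**
>
> let $\hat\alpha$ be the average of $W\Phi_0(x)$ over $m$ new episodes
>
> **return** $\hat f=\hat\alpha'\Phi_0$

The output is stored as $\hat\alpha,V_0,\dots,V_{\ell-1}$, and can be evaluated in $O(Hk^2q)$ operations. The next lemma makes no assumption on the structure of $f$.

**Lemma 5** *Suppose $\mathbb E[W^2\mid x]\le v$ for all $x$. For every $n$ and every $\varphi$ of width at most $n$,*
$$\mathbb E\|f-\hat f\|^2\le\|f-\varphi\|^2+\frac{v(3n\ell+1)}k .$$

*Proof.* By scaling, take $v=1$, so that $\|f\|\le1$.

**An orthogonal decomposition.** The seeds are independent, so by induction the components of $\Psi_i$ are orthonormal, as are those of $\Phi_i$. Let $\mathcal L_i$ be the space of functions $u(x_{\le i})'\Phi_i(x_{>i})$ with $u$ arbitrary, and let $\Pi_i$ be the orthogonal projection onto it. Since $e$ is a basis, $\mathcal L_{i+1}$ is the space of functions $u(x_{\le i})'\Psi_i(x_{>i})$. Hence $\mathcal L_0\subseteq\dots\subseteq\mathcal L_\ell$, and $\mathcal L_\ell$ contains every function.

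For a function $\xi$ of $x$, put $u_i[\xi]=\mathbb E_x[\xi\Psi_i\mid x_{\le i}]$. Let $J_i=I-V_iV_i'$. Then
$$\Pi_{i+1}\xi=u_i[\xi]'\Psi_i,\qquad(\Pi_{i+1}-\Pi_i)\xi=(J_iu_i[\xi])'\Psi_i .$$
These differences are mutually orthogonal, so
$$\|\xi-\Pi_0\xi\|^2=\sum_{i=0}^{\ell-1}\mathbb E_x\|J_iu_i[\xi]\|^2. \tag{8}$$

**Every discarded direction is weak.** Condition on the batches used before step $i$, which fixes $\Psi_i$. The matrix $G_i=\mathbb E_x\big[u_i[f]u_i[f]'\big]$ is positive semidefinite, with trace $\|\Pi_{i+1}f\|^2\le1$.

The members of an $i$-pair are iid given $x_{\le i}$, and
$$\mathbb E[W\Psi_i\mid x_{\le i}]=u_i[f],\qquad \mathbb E\big[W^2\|\Psi_i\|^2\mid x_{\le i}\big]\le kq .$$
So each term in the average defining $\hat G_i$ has mean $G_i$ and expected squared Frobenius norm at most $(kq)^2$. Writing $\delta_i$ for the operator norm of $\hat G_i-G_i$, we obtain $\mathbb E\delta_i\le kq/\sqrt m=1/k$.

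Let $\gamma_i$ be the largest eigenvalue of $J_iG_iJ_i$. If $J_i=0$, it is zero. Otherwise, let $z$ be a unit vector in the range of $J_i$, and let $\mathrm{eig}_{k+1}$ denote the $(k+1)$st largest eigenvalue. Weyl's inequality gives
$$z'G_iz\le\mathrm{eig}_{k+1}(\hat G_i)+\delta_i\le\mathrm{eig}_{k+1}(G_i)+2\delta_i\le\frac1{k+1}+2\delta_i .$$
Hence $\mathbb E\gamma_i\le3/k$.

**A function of width $n$ uses at most $n$ of them.** At cut $i$, the function $\varphi$ is a sum of $n$ products of a function of $x_{\le i}$ and a function of $x_{>i}$. So, as $x_{\le i}$ varies, $J_iu_i[\varphi]$ stays in a subspace of dimension at most $n$. Let $\Theta_i$ be the orthogonal projection onto that subspace. Then
$$\begin{aligned}\mathbb E_x\|J_iu_i[f-\varphi]\|^2&\ge\mathbb E_x\|(I-\Theta_i)J_iu_i[f]\|^2\\&=\mathbb E_x\|J_iu_i[f]\|^2-\mathrm{tr}(\Theta_iJ_iG_iJ_i)\\&\ge\mathbb E_x\|J_iu_i[f]\|^2-n\gamma_i .\end{aligned}$$
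Sum over $i$, and apply (8) to both $f-\varphi$ and $f$. This gives
$$\|f-\Pi_0f\|^2\le\|f-\varphi\|^2+n\sum_i\gamma_i .$$

Finally, $\Pi_0f=\alpha'\Phi_0$ with $\alpha=\mathbb E_x[f\Phi_0]$, so $\|f-\hat f\|^2=\|f-\Pi_0f\|^2+\|\hat\alpha-\alpha\|^2$. The last term has expectation at most $k/m\le1/k$. Taking expectations proves the lemma. $\square$

We use the lemma in the following form. Let $[f]_n$ be the supremum of $\langle f,\varphi\rangle$ over $\varphi$ of width at most $n$ and norm at most one. Scalar multiplication does not increase width, so the infimum of $\|f-\varphi\|^2$ over width at most $n$ is $\|f\|^2-[f]_n^2$. For $\ell\le H-1$, Lemma 5 therefore gives
$$\mathbb E\big[2\langle f,\hat f\rangle-\|\hat f\|^2\big]\ge[f]_n^2-3vnH/k. \tag{9}$$

The PAIRS algorithm applies SWEEP repeatedly to residuals. We describe it for one component of $\Delta$, rescaled so that $\mathbf M=1$. The components are treated separately, using the same episodes. Below, "clip" means truncation to $[-1,1]$.

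**PAIRS Algorithm:**

> **Given:** the policy $\mu$, a budget $N$, and $k$ as in Theorem 2.
>
> set $b^0_{tjy}=0$, as a function on $\Omega^{t-1}$, for all $1\le t\le H$, $1\le j<q$, $y\in\mathcal Y$
>
> **for** $a=0,\dots,k-1$ **do**
>
> - run $k^4q^2$ new $i$-pairs for each $0\le i\le H-2$, and $k^4q^2$ new single episodes; these serve all calls to SWEEP in this round
> - **for all** $t,j,y$, with $b=b^a_{tjy}$, **do**
>   - $W=\mathbf 1\{Y_t=y\}\,\big(\Delta e_j(\omega_t)-b(\omega_{<t})\big)$
>   - $\hat f_1=\mathrm{SWEEP}(W,t-1,k)$ and $\hat f_2=\mathrm{SWEEP}(Wb,t-1,k)$
>   - $b^{a+1}_{tjy}=\mathrm{clip}\big(b+\tfrac12(\hat f_1+b\hat f_2)\big)$
>
> **end for**
>
> define $\hat c$ by (2), with $b_{tj}(\cdot,y)=\frac1k\sum_{a=0}^{k-1}b^a_{tjy}$
>
> **return** the average $\hat g$ of $\Delta-\hat c$ over the remaining episodes, which are run independently

*Proof of Theorem 2.* **Cost and bias.** Training uses $N_0=(2H-1)k^5q^2\le N/(2k)$ episodes. Evaluating $b^a_{tjy}$ at a point takes $2a$ evaluations of outputs of SWEEP, so the total number of arithmetic operations is polynomial. Eigenvectors are needed only approximately, because the bound on $\gamma_i$ has slack $1/k-1/(k+1)$.

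Given the training data, $\hat c\in\mathcal C_\infty$ has mean zero. So $\hat g$ is unbiased, and since $N/(N-N_0)\le1+1/k$,
$$N\,\mathrm{Var}(\hat g)\le(1+1/k)\,\mathbb E\big[\mathrm{Var}(\Delta-\hat c\mid\text{training data})\big]. \tag{10}$$

**Progress in one round.** Fix a component, indices $t,j,y$, and a finite $n\ge1$. Let $h$ and $F$ be as in Lemma 3, and let $b^*=b^*_{tj}(\cdot,y)$, taken to be zero where $h=0$. Then $F=hb^*$ and $|b^*|\le1$. The contribution of these indices to the sum in Lemma 1 is
$$L(b)=\mathbb E_x\big[h\,(b-b^*)^2\big].$$

Let $b=b^a$ be the current iterate, so $|b|\le1$. The statistic $W$ has conditional mean $f=h(b^*-b)=F-hb$, and $Wb$ has conditional mean $fb$. Both have conditional second moment at most $4$. For any function $\xi$,
$$L(b+\xi)=L(b)-2\langle f,\xi\rangle+\mathbb E_x[h\xi^2]. \tag{11}$$

Take $\xi=\frac12(\hat f_1+b\hat f_2)$, for which $\mathbb E_x[h\xi^2]\le\frac12(\|\hat f_1\|^2+\|\hat f_2\|^2)$. Clipping does not increase $L$, because $|b^*|\le1$. Therefore
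$$L(b^a)-L(b^{a+1})\ge\tfrac12\big(2\langle f,\hat f_1\rangle-\|\hat f_1\|^2\big)+\tfrac12\big(2\langle fb,\hat f_2\rangle-\|\hat f_2\|^2\big).$$

Put $\Gamma_a=[f]_n+[fb]_n$. By (9) with $v=4$, the expectation of the right side, given the earlier rounds, is at least $\Gamma_a^2/4-12nH/k$. Summing over rounds, and using $L(0)\le1$ and $L\ge0$, gives
$$\frac1k\sum_{a=0}^{k-1}\mathbb E\Gamma_a^2\le\frac{52nH}k. \tag{12}$$
Let $\bar b$ be the average of $b^0,\dots,b^{k-1}$. By convexity, $L(\bar b)\le\frac1k\sum_aL(b^a)$.

**Comparison with memory $n$.** Fix any $n$-state automaton. By Lemma 1, the best coefficient based on it is $\mathbb E[b_{tj}^*\mid Z_t,Y_t]$, taken to be zero on values of probability zero. At $Y_t=y$, this is a function $\varphi$ of $\omega_{<t}$ with $|\varphi|\le1$ and width at most $n$.

Apply (11) with $\xi=\varphi-b$. Since constants have width one,
$$L(b^a)-L(\varphi)\le2\langle f,\varphi\rangle+2\langle fb,-1\rangle\le2\Gamma_a .$$
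By (12) and Jensen's inequality,
$$\mathbb EL(\bar b)\le L(\varphi)+16(nH/k)^{1/2}. \tag{13}$$

**Comparison with unlimited memory.** Take $n=3|\mathcal S|$. By Lemma 3, both $F$ and $h$ have width at most $n$, and both have norm at most one. Hence
$$\|f\|^2=\langle f,F\rangle+\langle fb,-h\rangle\le\Gamma_a .$$
Also $L(b^a)=\mathbb E_x\big[|f|\,|b-b^*|\big]\le2\|f\|\le2\Gamma_a^{1/2}$. By (12) and Jensen's inequality,
$$\mathbb EL(\bar b)\le2(156|\mathcal S|H/k)^{1/4}\le8(|\mathcal S|H/k)^{1/4}. \tag{14}$$

**Conclusion.** Restore the scale $\mathbf M$, and sum over the $K$ components and the at most $H|\mathcal Y|q$ triples $(t,j,y)$. In (13), use the best automaton for each component. By Lemma 1, the expectation in (10) is at most
$$\sigma_n^2+16\Lambda(nH/k)^{1/2},\qquad\text{and also at most}\qquad\sigma_\infty^2+8\Lambda(|\mathcal S|H/k)^{1/4}.$$
The factor $1+1/k$ at most doubles the error terms. Since $\sigma_\infty^2\le\sigma_n^2\le K\mathbf M^2$, it adds at most $K\mathbf M^2/k$ to the leading terms. This gives (3) and (4). $\square$

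## 5 Comparison and Scope

The table compares the estimators on the family $\mathcal D_d$, for a large enough polynomial $N(d)$. When $\rho=d^{-1/2}$, pairing improves on every efficient use of independent episodes by a factor of order $\sqrt d$.

| Estimator | Episodes | Time | Worst-case $N\times$ mean squared error |
|---|---|---|---|
| GPOMDP | independent | polynomial | at most $d$ |
| any, under Assumption 2 | independent | polynomial | at least $(1-o(1))d$ |
| exhaustive search | independent | exponential | at most $4\rho d+O(1)$ |
| PAIRS | some in pairs | polynomial | at most $4\rho d+O(1)$ |

Resets are not essential. Suppose the initial distribution is stationary and the chain has mixing time $\tau$. The episodes can then be cut from one sample path, separated by $O(\tau\log N)$ steps with fresh seeds. Given the past, each starting state is within $N^{-3}$ of stationarity in total variation, so the data can be coupled with ideal data except with probability $N^{-2}$. After clipping $\hat g$ to $[-\mathbf M,\mathbf M]^K$, this adds at most $4K\mathbf M^2/N^2$ to the mean squared error.

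The control variate may also be given the last $w$ observations. Adding them to the state and the observation multiplies $|\mathcal S|$ and $|\mathcal Y|$ by at most $|\mathcal Y|^w$, and Theorem 2 applies. By Theorem 4(b), the cost cannot be made polynomial in $w$ under Assumption 2.

The exponents in Theorem 2 are large. The theorem establishes tractability, and we make no claim about practical sample sizes. Better exponents are available if only the variance explained by the seeds is to be removed. Run SWEEP once on each component of $\Delta$ with $\ell=H$, and take $c=\hat f-\mathbb E_x\hat f$. The mean is computed by replacing each $e(x_i)$ by $(1,0,\dots,0)'$. By Lemmas 3 and 5, after $(2H+1)k^4q^2$ episodes the expected variance of $\Delta-c$ is at most
$$\mathbb E\|\Delta-\mathbb E[\Delta\mid\omega]\|^2+10K\mathbf M^2|\mathcal S|H/k .$$
In a deterministic POMDP, spending half of the budget in this way gives an unbiased estimate with variance $O(N^{-5/4})$, with a constant polynomial in the size of the problem. The best rate attainable with pairs remains open.

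## References

[1] M. Alekhnovich. More on average case vs approximation complexity. In *FOCS*, 2003.

[2] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation*, 75:87–106, 1987.

[3] A. Bakshi, J. Bostanci, W. Kretschmer, Z. Landau, J. Li, A. Liu, R. O'Donnell, and E. Tang. Learning the closest product state. In *STOC*, 2025.

[4] J. Baxter and P. L. Bartlett. Infinite-horizon policy-gradient estimation. *Journal of Artificial Intelligence Research*, 15:319–350, 2001.

[5] A. Blum, M. Furst, M. Kearns, and R. J. Lipton. Cryptographic primitives based on hard learning problems. In *CRYPTO*, 1993.

[6] C.-A. Cheng, X. Yan, and B. Boots. Trajectory-wise control variates for variance reduction in policy gradient methods. In *Conference on Robot Learning*, 2019.

[7] J. H. Friedman. Greedy function approximation: a gradient boosting machine. *Annals of Statistics*, 29:1189–1232, 2001.

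[8] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

[9] O. Goldreich and L. A. Levin. A hard-core predicate for all one-way functions. In *STOC*, 1989.

[10] E. Greensmith, P. L. Bartlett, and J. Baxter. Variance reduction techniques for gradient estimates in reinforcement learning. In *Advances in Neural Information Processing Systems 14*, 2001. Full version in *Journal of Machine Learning Research*, 5:1471–1530, 2004.

[11] J. Huang and N. Jiang. From importance sampling to doubly robust policy gradient. In *ICML*, 2020.

[12] N. Kallus and M. Uehara. Statistically efficient off-policy policy gradients. In *ICML*, 2020.

[13] D. Kane, S. Liu, S. Lovett, and G. Mahajan. Computational-statistical gaps in reinforcement learning. arXiv:2202.05444, 2022.

[14] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. E. Schapire, and L. Sellie. On the learnability of discrete distributions. In *STOC*, 1994.

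[15] E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 22:1331–1348, 1993.

[16] A. Liu and A. Moitra. Model stealing for any low-rank language model. In *STOC*, 2025.

[17] E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. *Annals of Applied Probability*, 16:583–614, 2006.

[18] A. Y. Ng and M. I. Jordan. PEGASUS: a policy search method for large MDPs and POMDPs. In *UAI*, 2000.

[19] A. Nouy. Higher-order principal component analysis for the approximation of tensors in tree-based low-rank formats. *Numerische Mathematik*, 141:743–789, 2019.

[20] I. V. Oseledets. Tensor-train decomposition. *SIAM Journal on Scientific Computing*, 33:2295–2317, 2011.

[21] H.-R. Pan, F. Draye, and B. Schölkopf. ABC: advantage-based control variates for reinforcement learning with verifiable rewards. arXiv:2609.36058, 2026.

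[22] J. Schulman, S. Levine, P. Moritz, M. I. Jordan, and P. Abbeel. Trust region policy optimization. In *ICML*, 2015.

[23] G. Tucker, S. Bhupatiraju, S. Gu, R. E. Turner, Z. Ghahramani, and S. Levine. The mirage of action-dependent baselines in reinforcement learning. In *ICML*, 2018.
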